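\documentclass[a4paper,fleqn,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ed}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\lie}{\mathfrak{g}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\piref}{\pi_{\textnormal{ref}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{Reference frames in equivariant relative submajorization:\\ a sharp $1/\kappa$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}

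\begin{document}
\maketitle

\begin{abstract}
We determine how far a supply of imperfect reference frames can lift the symmetry constraint in asymptotic equivariant relative submajorization. The group is a compact Lie group, the pairs consist of positive definite matrices, and each input copy comes with $\kappa$ copies of a full-rank state with trivial stabilizer. No commutativity is assumed. The optimal exponent exceeds the unrestricted one by $O(1/\kappa)$. Provided that the unrestricted exponent is not attained at R\'enyi order $\infty$, we find the exact coefficient of $1/\kappa$ and a necessary and sufficient condition for a finite $\kappa$ to close the gap. The coefficient is a single-copy expression in the extreme monotone Fisher informations of the frame. We obtain the corresponding expansion for the Stein exponent of group-symmetric hypothesis testing. There a finite $\kappa$ recovers the relative entropy if and only if the modular flow of the alternative conserves the mean charges of the null hypothesis. A qubit example shows that the monotones constructed by Bunth and Vrana can miss the loss entirely.
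\end{abstract}

\section{Introduction}

A pair of positive operators $(\rho,\sigma)$ relatively submajorizes $(\rho',\sigma')$ when some completely positive trace-nonincreasing map $T$ satisfies $T(\rho)\ge\rho'$ and $T(\sigma)\le\sigma'$ \cite{Ren16}. In the limit of many copies, with a subexponential factor allowed in the first inequality, this relation is governed by the sandwiched R\'enyi divergences \cite{PVW22}. One-dimensional targets give the strong converse exponent of hypothesis testing \cite{MO15}.

Bunth and Vrana \cite{BV21} studied the variant in which $T$ has to be equivariant under a group $G$. They characterized the asymptotic relation by a set of monotones, which they identified when the orbits of $\sigma$ and $\sigma'$ consist of commuting operators. One of their applications concerns reference frames \cite[Section 4.1.3]{BV21}. Each sample is accompanied by $\kappa$ copies of a full-rank state $\Omega$ with trivial stabilizer, and their formula for commuting orbits shows that invariant tests reach the unrestricted strong converse exponent as $\kappa\to\infty$. An orbit of commuting operators is finite, so the formula applies only to finite groups. It leaves out clocks, phase references and gyroscopes.

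In this paper we ask how far this statement can be improved. Does it hold for continuous groups and arbitrary targets? How fast is the convergence, and can the limit be replaced by a finite $\kappa$? Let $G$ be a compact Lie group and let all operators be positive definite matrices. Write $R(\kappa)$ for the least $R$ such that some equivariant maps $T_n$ achieve
\begin{equation}\label{eq:task}
T_n(\rho^{\otimes n}\otimes\Omega^{\otimes\kappa n})\ge e^{-nR-o(n)}{\rho'}^{\otimes n},\qquad
T_n(\sigma^{\otimes n}\otimes\Omega^{\otimes\kappa n})\le{\sigma'}^{\otimes n}.
\end{equation}
Without equivariance the least exponent is $R(\infty)=\max_{s\in[0,1]}h(s)$, where $h(s)$ is a multiple of the difference of two sandwiched R\'enyi divergences of order $1/(1-s)$.

Our main result, Theorem~\ref{thm:main}, shows that $R(\kappa)-R(\infty)$ is always $O(1/\kappa)$, and that if $h(1)<R(\infty)$, then
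\begin{equation}\label{eq:law}
\lim_{\kappa\to\infty}\kappa\bigl(R(\kappa)-R(\infty)\bigr)=\max\{s\,c(s):h(s)=R(\infty)\}
\end{equation}
with the single-copy quantity $c(s)$ of Definition~\ref{def:c}. Under the same assumption the theorem decides when a finite $\kappa$ suffices. The answer takes its simplest form for the Stein exponent $r^*(\kappa)$ of invariant tests between two distinct states. For $G=U(1)$, with a dot denoting the derivative along the orbit, it reads
\begin{equation}\label{eq:steinintro}
r^*(\kappa)=D(\rho\|\sigma)-\frac{1}{2\kappa}\int_0^1\frac{\lvert\Tr\rho L^\sigma_\lambda\rvert^2}{\Tr\dot\Omega L^\Omega_\lambda}\ed\lambda+o(1/\kappa).
\end{equation}
Here $L^\sigma_\lambda$ solves $\lambda\sigma L+(1-\lambda)L\sigma=\dot\sigma$, and $L^\Omega_\lambda$ is defined in the same way. The denominators are the extreme monotone Fisher informations \cite{Pet96} of the frame. Let $H$ be the generator of the symmetry. If $\Tr\rho\sigma^{it}H\sigma^{-it}$ is independent of $t$, then $r^*(\kappa)=D(\rho\|\sigma)$ for all large $\kappa$. Otherwise the integral is positive and no finite $\kappa$ is enough.

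These results are an error-exponent counterpart of the Wigner--Araki--Yanase theorem, whose connection with reference frames \cite{BRS07} is explained in \cite{MS12}. Fisher information is known to control the accuracy with which a frame implements a given unitary \cite{TSS18}, and monotone metrics constrain conversion rates in the resource theory of asymmetry \cite{YMST24}. In our problem the operation is not prescribed, and exponentially unlikely events matter. Hiai, Mosonyi and Hayashi \cite{HMH09} expressed the group-symmetric Stein exponent as a regularized relative entropy, so \eqref{eq:steinintro} is an expansion of their quantity. For composite hypotheses the regularization cannot be dropped in general \cite{BBH21}. The best single-copy converse bounds that we know of for non-commuting orbits come from operator geometric means \cite{MSW22,BV21,FMVW25}. In Section~\ref{sec:example} we give an example where the loss is of order $1/\kappa$, while for large $\kappa$ none of the geometric-mean monotones of \cite{BV21} detects any loss. Hayashi and Cheng \cite{HC26} study a different restriction, in which a covariant measurement is followed by an arbitrary decision rule.

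Both halves of the proof use holomorphic functions on a strip, as in Beigi's proof of data processing \cite{Bei13} and in \cite{SBT17}. For the lower bound we let the group element vary along the boundary of the strip, following the idea of interpolation of families of spaces \cite{CCRSW82}. For the upper bound we estimate all the monotones of \cite{BV21} at once, without identifying them. The frames are used to cancel the first-order dependence on the group element, much as a nuisance parameter is removed in Neyman's $C(\alpha)$ tests \cite{Ney59}. The two bounds lead to the same quadratic optimization problem.

Section~\ref{sec:preliminaries} states the results that we use. Section~\ref{sec:frames} treats general transformations: we solve the quadratic problem in Section~\ref{sec:constant}, prove the two bounds in Sections~\ref{sec:lower} and~\ref{sec:upper}, and combine them in Section~\ref{sec:main}. Section~\ref{sec:applications} contains the consequences for hypothesis testing, an extension of the order $1/\kappa$ to frames of any rank, and the example.

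\section{Preliminaries}\label{sec:preliminaries}

Hilbert spaces are finite dimensional, logarithms are natural, and $\norm[p]{\cdot}$ is the Schatten norm. The parameters $s\in[0,1]$ and $\alpha\in[1,\infty]$ are always related by $\alpha=1/(1-s)$. For positive definite $\rho,\sigma$ put
\begin{equation}
\Lambda_s(\rho,\sigma)=\log\norm[\alpha]{\sigma^{-s/2}\rho\sigma^{-s/2}},\qquad
\tau_s=\frac{(\sigma^{-s/2}\rho\sigma^{-s/2})^\alpha}{\Tr(\sigma^{-s/2}\rho\sigma^{-s/2})^\alpha}\quad(s<1).
\end{equation}
When $\rho$ is a state, $\Lambda_s$ is $s$ times the sandwiched R\'enyi divergence of order $\alpha$. We call $\tau_s$ the tilted state.

Fix a compact Lie group $G$, with normalized Haar measure $\ed g$ and a Euclidean structure on its Lie algebra $\lie$. A \emph{triple} $x=(\pi,\rho,\sigma)$ consists of a continuous unitary representation and two positive definite operators on its space. We write $\Lambda_s(x)=\Lambda_s(\rho,\sigma)$ and $\sigma_g=\pi(g)\sigma\pi(g)^*$. The relation $x\succsim x'$ means that there are equivariant completely positive trace-nonincreasing maps with $T_n(\rho^{\otimes n})\ge e^{-o(n)}{\rho'}^{\otimes n}$ and $T_n(\sigma^{\otimes n})\le{\sigma'}^{\otimes n}$.

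A triple determines a pair $(\rho,(\sigma_g)_{g\in G})$. We also admit pairs in which $(\sigma_g)$ is any continuous family of positive definite operators.

\begin{theorem}[{\cite[Theorems 3.9 and 4.1, Propositions 3.10 and 3.11]{BV21}}]\label{thm:BV}
There is a set $\mathcal{S}$ of real functions on such pairs with the following properties.
\begin{enumerate}
\item Each $\ell\in\mathcal{S}$ is additive under tensor products. If a completely positive trace-nonincreasing $T$ satisfies $T(\rho)\ge\rho'$ and $T(\sigma_g)\le\sigma'_g$ for all $g$, then $\ell(\rho,(\sigma_g))\ge\ell(\rho',(\sigma'_g))$.
\item Each $\ell\in\mathcal{S}$ has an \emph{order} $s\in[0,1]$ and a \emph{weight} $\gamma$, a probability measure on $G$, such that $\ell(\rho,(\sigma_g))=\Lambda_s(\rho,\exp\int\log\sigma_g\ed\gamma)$ whenever the $\sigma_g$ commute with each other.
\item For triples, $x\succsim x'$ iff $\ell(x)\ge\ell(x')$ for all $\ell\in\mathcal{S}$.
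\end{enumerate}
\end{theorem}

In the terminology of \cite{BV21}, $\ell$ is $\frac1\alpha\log f$ for a real spectral point $f$, and $\log f$ for a tropical one. A spectral point depends on the orbit of $\rho$ through only one group element, which we have moved to the identity by a left translation. Tensoring with a one-dimensional pair shows that
\begin{equation}\label{eq:scaling}
\ell\bigl(e^{-R}\rho,(e^{\varphi(g)}\sigma_g)\bigr)=\ell(\rho,(\sigma_g))-R-s\int\varphi\ed\gamma\qquad(R\in\reals,\ \varphi\in C(G)).
\end{equation}

Let $\Sigma=\{0<\re z<1\}$, with boundary lines $\partial_0=i\reals$ and $\partial_1=1+i\reals$. For $0<s<1$ let $\mu_s$ be the harmonic measure of the point $s$. Its part on $\partial_1$, in the coordinate $z=1+it$, is $sP_s$, where $P_s$ is the symmetric probability measure
\begin{equation}
\ed P_s(t)=\frac{\sin\pi s}{2s(\cosh\pi t+\cos\pi s)}\ed t.
\end{equation}
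Let $\Pi$ be the orthogonal projection of $L^2(\mu_s)$ onto the closure of the bounded holomorphic functions. It acts entrywise on matrix functions. Under a conformal map it becomes the Riesz projection of the disc. Hence it sends a bounded antiholomorphic function to its value at $s$, and
\begin{equation}\label{eq:riesz}
\Pi f+\overline{\Pi\bar f}=f+\int f\ed\mu_s.
\end{equation}
Boundary values are understood almost everywhere. We use three classical facts: the subharmonicity of the logarithm of a norm \cite{Hir52}, Stein's interpolation theorem for Schatten norms \cite{Ste56,Bei13}, and matrix spectral factorization \cite{WM57}.

\begin{theorem}\label{thm:strip}
Let $0<s<1$.
\begin{enumerate}
\item\label{it:sub} A bounded holomorphic function $\Phi$ from $\Sigma$ to a finite dimensional normed space satisfies $\log\norm{\Phi(s)}\le\int\log\norm{\Phi}\ed\mu_s$.
\item\label{it:stein} Let $(S_z)_{z\in\Sigma}$ be a bounded holomorphic family of linear maps between spaces of matrices. If $S_z$ is a contraction for $\norm[2]{\cdot}$ on $\partial_0$ and for $\norm[\infty]{\cdot}$ on $\partial_1$, then $S_s$ is a contraction for $\norm[2\alpha]{\cdot}$.
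\item\label{it:WM} A measurable positive definite matrix function on $\partial\Sigma$ that is bounded and has bounded inverse equals $F^*F$ for some holomorphic $F$ such that $F$ and $F^{-1}$ are bounded on $\Sigma$.
\end{enumerate}
\end{theorem}

Finally, let $\Omega$ be a positive definite state with eigenvalues $\omega_j$. In its eigenbasis define
\begin{equation}
\Gamma(H)_{jk}=\Gamma_{jk}H_{jk},\qquad\Gamma_{jk}=(\omega_j\omega_k)^{1-s}\frac{\omega_j^s-\omega_k^s}{\omega_j^{1-s}-\omega_k^{1-s}}.
\end{equation}
Quotients of this kind are extended by continuity to equal eigenvalues. Let $H$ be small and self-adjoint, and put $X=\Omega^{1/2\alpha}(I+H)\Omega^{1/2\alpha}$, where $1/2\alpha$ means $1/(2\alpha)$. The divided difference formula for the derivative of a matrix function gives
\begin{align}
\Omega^{1/2\alpha}X^{\alpha-1}\Omega^{1/2\alpha}&=\Omega+\Gamma(H)+O(\norm{H}^2),\label{eq:first}\\
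\Tr X^\alpha&=1+\alpha\Tr\Omega H+\tfrac\alpha2\Tr H\Gamma(H)+O(\norm{H}^3).\label{eq:second}
\end{align}
In particular $\log\norm[\alpha]{X}=\Tr\Omega H+O(\norm{H}^2)$. The errors are uniform for bounded $\alpha$ and for $\Omega$ in a compact set of positive definite states.

\section{Transformations assisted by reference frames}\label{sec:frames}

We fix a source $x=(\pi,\rho,\sigma)$, a target $x'=(\pi',\rho',\sigma')$ and a frame $w=(\piref,\Omega,\Omega)$, where $\Omega$ is a positive definite state with trivial stabilizer. For a positive integer $\kappa$, let $R(\kappa)$ be the infimum of the $R$ for which \eqref{eq:task} can be achieved by equivariant completely positive trace-nonincreasing maps. By Theorem~\ref{thm:BV} and \eqref{eq:scaling}, the infimum is attained and
\begin{equation}\label{eq:Rsup}
R(\kappa)=\sup_{\ell\in\mathcal{S}}\bigl[\ell(x')-\ell(x)-\kappa\ell(w)\bigr].
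\end{equation}
The unrestricted exponent is \cite{PVW22}
\begin{equation}
R(\infty)=\max_{s\in[0,1]}h(s),\qquad h(s)=\Lambda_s(x')-\Lambda_s(x).
\end{equation}
Frames can be discarded, so $R(\kappa)$ is nonincreasing. An unrestricted map can prepare them, so $R(\kappa)\ge R(\infty)$.

In Sections~\ref{sec:constant}--\ref{sec:upper} we fix $s_1\in(0,1)$ and, unless another range is specified, take $0<s\le s_1$. The letter $C$ denotes constants that depend only on the three triples and on $s_1$, while $C_\eta$ may also depend on $\eta$. No constant depends on $s$, $t$, $g$, $\kappa$ or $\ell$.

\subsection{A quadratic problem on the Lie algebra}\label{sec:constant}

For $a$ in the complexification $\lie_\complexes$ put $\dot\sigma(a)=[\mathrm{d}\pi(a),\sigma]$. For $\lambda\in[0,1]$ let $L^\sigma_\lambda(a)$ be the solution of $\lambda\sigma L+(1-\lambda)L\sigma=\dot\sigma(a)$. The same notation applies to $\sigma'$ and $\Omega$. Since the stabilizer of $\Omega$ is trivial,
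\begin{equation}
J_\lambda(a)=\Tr\dot\Omega(a)^*L^\Omega_\lambda(a)=\sum_{j,k}\frac{\lvert\dot\Omega(a)_{jk}\rvert^2}{\lambda\omega_j+(1-\lambda)\omega_k}
\end{equation}
is a positive definite Hermitian form on $\lie_\complexes$. We denote the dual form on linear functionals by $J_\lambda^{-1}(b)=\max\{\lvert b(a)\rvert^2:J_\lambda(a)\le1\}$.

\begin{definition}\label{def:c}
For $s\in[0,1)$ let $\beta_s$ be the probability measure on $[0,1]$ with density $\frac{\sin\pi s}{\pi s}(\frac{\lambda}{1-\lambda})^s$, so that $\beta_0$ is Lebesgue measure. Put
\begin{align}
b_{s,\lambda}(a)&=\Tr\tau_s\sigma^{s/2}L^\sigma_\lambda(a)\sigma^{-s/2}-\Tr\tau'_s{\sigma'}^{s/2}L^{\sigma'}_\lambda(a){\sigma'}^{-s/2},\\
K_{jk}&=\omega_j\omega_k^{-s}\frac{\omega_j-\omega_k}{\omega_j^{1-s}-\omega_k^{1-s}}.
\end{align}
With $Z$ ranging over all operators on the space of the frame, we define
\begin{equation}\label{eq:c}
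c(s)=\frac12\min_Z\Biggl\{\int_0^1J_\lambda^{-1}\bigl(b_{s,\lambda}-s\Tr Z^*L^\Omega_\lambda(\cdot)\bigr)\ed\beta_s(\lambda)+s\sum_{j,k}\frac{\lvert Z_{jk}\rvert^2}{K_{jk}}\Biggr\}.
\end{equation}
\end{definition}

In particular $c(0)=\frac12\int_0^1J_\lambda^{-1}(b_{0,\lambda})\ed\lambda$. The part of \eqref{eq:c} that depends on $Z$ is $s$ times a quadratic polynomial. Its coefficients are continuous on $[0,1)$ and its leading part is positive definite. Therefore $c$ is continuous on $[0,1)$, and the choice $Z=0$ shows that it is bounded.

In the proofs $c(s)$ appears in a different form. For any triple define
\begin{equation}
E^\sigma_{g,t}=\sigma^{(-1+it)/2}\sigma_g\sigma^{(-1-it)/2},\qquad
\dot E^\sigma_t(a)=\sigma^{(-1+it)/2}\dot\sigma(a)\sigma^{(-1-it)/2}.
\end{equation}
Note that $\Tr\Omega E^\Omega_{g,t}=1$ and $\Tr\Omega\dot E^\Omega_t(a)=0$. The \emph{profile} of the transformation is the function $m_s:\reals\to\lie$ given by
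\begin{equation}
m_s(t)\cdot a=\Tr\tau_s\dot E^\sigma_t(a)-\Tr\tau'_s\dot E^{\sigma'}_t(a).
\end{equation}
Norms and inner products of functions $\reals\to\lie$ are those of $L^2(P_s;\lie)$. To such a function $\theta$ we associate the matrix function $W$ on $\partial\Sigma$ with
\begin{equation}\label{eq:W}
W(it)=0,\qquad W(1+it)=\dot E^\Omega_t(\theta(t)).
\end{equation}
We put $W_0=\int W\ed\mu_s$ and $B=\Pi W$, and define a quadratic form $Q$ by
\begin{equation}\label{eq:Q}
sQ(\theta)=\int\Tr\Omega B^*B\ed\mu_s+\Gamma_0,\qquad\Gamma_0=\tfrac12\Tr W_0\Gamma(W_0).
\end{equation}
As $\Pi$ is an orthogonal projection, the gradient of $Q$ in $L^2(P_s;\lie)$ is
\begin{equation}\label{eq:gradient}
\nabla Q(\theta)(t)\cdot a=\Tr\bigl[(B\Omega+\Omega B^*+\Gamma(W_0))\dot E^\Omega_t(a)\bigr],\qquad B=B(1+it).
\end{equation}

To compute $Q$ we diagonalize a family of Toeplitz operators. The general theory behind this is due to Rosenblum \cite{Ros65}, but our case can be checked directly. For $p>0$ let $e_p(t)=p^{-it/2}$.

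\begin{lemma}\label{lem:toeplitz}
There is a unitary $f\mapsto\hat f$ from $L^2(P_s)$ onto $L^2(\beta_s)$ such that
\begin{equation}
\hat e_p(\lambda)=\frac{p^{(1+s)/2}}{\lambda p+1-\lambda}.
\end{equation}
For $\delta>0$, let $f^\delta$ be equal to $0$ on $\partial_0$ and to $\delta^{it/2}f(t)$ at $1+it$. Then
\begin{equation}
\int\lvert\Pi f^\delta\rvert^2\ed\mu_s=s\int_0^1\frac{\lambda\delta}{\lambda\delta+1-\lambda}\lvert\hat f(\lambda)\rvert^2\ed\beta_s(\lambda).
\end{equation}
\end{lemma}
\begin{proof}
For $y\ne1$ the bounded harmonic function
\begin{equation}\label{eq:harmonic}
z\mapsto\frac{y^{-z/2}-y^{\bar z/2}}{y^{-1/2}-y^{1/2}}
\end{equation}
equals $0$ on $\partial_0$ and $e_y$ on $\partial_1$. Evaluating it at $s$ gives
\begin{equation}
s\langle e_p,e_q\rangle=(pq)^{(1-s)/2}\frac{p^s-q^s}{p-q}.
\end{equation}
The substitution $u=(1-\lambda)/\lambda$ and the formula $p^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{u^{-s}}{p+u}\ed u$ give the same value for $s\langle\hat e_p,\hat e_q\rangle$. The $e_p$ span a dense subspace by the uniqueness of Fourier transforms. The closed span of the $\hat e_p$ in $C[0,1]$ contains all polynomials, as one sees by differentiating $(\lambda p+1-\lambda)^{-1}$ at $p=1$. This proves the first claim. By continuity in $p$, both spans remain dense when finitely many $p$ are excluded.

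Next, $\int\lvert\Pi f^\delta\rvert^2\ed\mu_s=s\langle f,\mathcal{K}f\rangle$, where $\mathcal{K}f(t)=\delta^{-it/2}(\Pi f^\delta)(1+it)$. If $f=e_p$ and $y=p/\delta\ne1$, then $f^\delta$ is the boundary value of \eqref{eq:harmonic}, and $\Pi$ replaces $y^{\bar z/2}$ by $y^{s/2}$. Therefore
\begin{equation}
\mathcal{K}e_p=\frac{e_p-y^{(1+s)/2}e_\delta}{1-y},\qquad\widehat{\mathcal{K}e_p}=\frac{\lambda\delta}{\lambda\delta+1-\lambda}\hat e_p.
\end{equation}
The second claim follows by density.
\end{proof}

Let $\mathcal{D}$ be the finite set of all ratios of two eigenvalues of $\sigma$, of $\sigma'$, or of $\Omega$.

\begin{proposition}\label{prop:variational}
We have $C^{-1}\norm{\theta}^2\le Q(\theta)\le C\norm{\theta}^2$ and
\begin{equation}\label{eq:variational}
c(s)=\max_{\theta\in L^2(P_s;\lie)}\bigl[\langle m_s,\theta\rangle-Q(\theta)\bigr].
\end{equation}
The transforms $\hat\theta^\circ_s$ of the maximizers $\theta^\circ_s$ lie in a finite dimensional space of rational functions without poles on $[0,1]$, and this space does not depend on $s$.
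\end{proposition}
\begin{proof}
Let $\theta$ take values in $\lie_\complexes$, put $B'=\Pi(W^*)$, and extend $Q$ by
\begin{equation}
2sQ(\theta)=\int\Tr\Omega(B^*B+{B'}^*B')\ed\mu_s+\Tr W_0^*\Gamma(W_0).
\end{equation}
Conjugating $\theta$ replaces $W$ by $W^*$ and does not change this Hermitian form. Hence $Q(\theta_1+i\theta_2)=Q(\theta_1)+Q(\theta_2)$ for real $\theta_1,\theta_2$, and we may maximize $\re\int m_s\cdot\theta\ed P_s-Q(\theta)$ over complex $\theta$.

On $\partial_1$ we have $W_{jk}=(\omega_j/\omega_k)^{it/2}\dot\Omega(\theta(t))_{jk}/\sqrt{\omega_j\omega_k}$. By \eqref{eq:riesz}, ${B'}^*=(W-B)+W_0$, and the two summands are orthogonal. Lemma~\ref{lem:toeplitz}, applied to each entry, gives
\begin{align}
\int\Tr\Omega B^*B\ed\mu_s&=s\int\lambda J_\lambda(\hat\theta(\lambda))\ed\beta_s,\\
\int\Tr\Omega{B'}^*B'\ed\mu_s&=s\int(1-\lambda)J_\lambda(\hat\theta(\lambda))\ed\beta_s+\sum_{j,k}\omega_j\lvert(W_0)_{jk}\rvert^2.
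\end{align}
The unitarity of the transform also gives, for any triple,
\begin{equation}
\int\dot E^\sigma_t(\theta(t))\ed P_s=\sigma^{s/2}\left(\int L^\sigma_\lambda(\hat\theta(\lambda))\ed\beta_s\right)\sigma^{-s/2}.
\end{equation}
Thus $\int m_s\cdot\theta\ed P_s=\int b_{s,\lambda}(\hat\theta(\lambda))\ed\beta_s$, and $W_0=s\Omega^{s/2}\tilde L\Omega^{-s/2}$ with $\tilde L=\int L^\Omega_\lambda(\hat\theta(\lambda))\ed\beta_s$. Since $(\omega_j+\Gamma_{jk})(\omega_j/\omega_k)^s=K_{jk}$, we arrive at
\begin{equation}
2Q(\theta)=\int J_\lambda(\hat\theta(\lambda))\ed\beta_s+s\sum_{j,k}K_{jk}\lvert\tilde L_{jk}\rvert^2.
\end{equation}
This proves the bounds on $Q$, and with them the existence of a unique maximizer.

For every $Z$ we have
\begin{equation}
\sum_{j,k} K_{jk}\lvert\tilde L_{jk}\rvert^2\ge2\re\Tr Z^*\tilde L-\sum_{j,k}\lvert Z_{jk}\rvert^2/K_{jk}.
\end{equation}
Inserting this and maximizing over $\hat\theta(\lambda)$ separately for each $\lambda$ shows that the maximum in \eqref{eq:variational} is at most $c(s)$. At the maximizer take $Z_{jk}=K_{jk}\tilde L_{jk}$. The stationarity condition says that $\hat\theta^\circ_s(\lambda)$ represents the functional $b_{s,\lambda}-s\Tr Z^*L^\Omega_\lambda(\cdot)$ with respect to $J_\lambda$, so both steps are equalities. The coefficients of this functional are linear combinations of the functions $(\lambda\delta+1-\lambda)^{-1}$ with $\delta\in\mathcal{D}$. As $J_\lambda$ does not depend on $s$, the last claim follows.
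\end{proof}

It follows that $\nabla Q(\theta^\circ_s)=m_s$, $Q(\theta^\circ_s)=c(s)$ and
\begin{equation}\label{eq:comparable}
\norm{\theta^\circ_s}\le C\norm{m_s},\qquad C^{-1}\norm{m_s}^2\le c(s)\le C\norm{m_s}^2.
\end{equation}

\begin{proposition}\label{prop:zero}
Let $s_0\in[0,1)$. Then $c(s_0)=0$ iff $m_{s_0}=0$, and this holds iff for every $a\in\lie$ the function
\begin{equation}\label{eq:charge}
t\mapsto\Tr\tau_{s_0}\sigma^{it}\,\mathrm{d}\pi(a)\,\sigma^{-it}-\Tr\tau'_{s_0}{\sigma'}^{it}\,\mathrm{d}\pi'(a)\,{\sigma'}^{-it}
\end{equation}
is constant. In this case $c(s)=O((s-s_0)^2)$ as $s\to s_0$.
\end{proposition}
\begin{proof}
Take $s_1>s_0$. With $s$ in place of $s_0$, the function \eqref{eq:charge} has the form $\sum_{\delta\in\mathcal{D}}q_{s,\delta}(a)\delta^{it}$, where the coefficients are smooth in $s$. Computing in the eigenbases of $\sigma$ and $\sigma'$, we get
\begin{equation}
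m_s(t)\cdot a=\sum_{\delta\in\mathcal{D}}q_{s,\delta}(a)(\delta^{-1/2}-\delta^{1/2})\delta^{it/2}.
\end{equation}
The densities of the $P_s$ have a common positive lower bound on $[-1,1]$. By \eqref{eq:comparable}, $c(s)$ is therefore within constant factors of $\sum_{\delta\ne1}\lvert q_{s,\delta}\rvert^2$ on $(0,s_1]$, and by continuity also at $0$.
\end{proof}

Thus $c(s)$ vanishes exactly when the mean charges of the two tilted states oscillate in the same way under the modular flows. This condition does not involve the frame.

We call $\theta:\reals\to\lie$ \emph{admissible} if $\theta=\sum_{p\in\mathcal{F}}e_pa_p$, where $a_p\in\lie_\complexes$ and $\mathcal{F}$ is a finite set disjoint from $\mathcal{D}$.

\begin{lemma}\label{lem:paths}
For every $\eta>0$ there are admissible functions $\theta_s$, $0<s\le s_1$, with a common set $\mathcal{F}$, such that $\norm{\theta_s-\theta^\circ_s}\le\eta\norm{m_s}$ and $\sup_t\lvert\theta_s(t)\rvert\le C_\eta\norm{m_s}$.
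\end{lemma}
\begin{proof}
Fix a basis of the space in Proposition~\ref{prop:variational}. The densities of the $\beta_s$ have a common positive lower bound on $[\frac12,1)$, so the coordinates of $\hat\theta^\circ_s$ are at most $C\norm{m_s}$ in modulus. Approximate each basis element uniformly on $[0,1]$ by a combination of the functions $(\lambda p+1-\lambda)^{-1}$ with $p\notin\mathcal{D}$. These functions are the transforms of $p^{-(1+s)/2}e_p$, so we obtain complex approximants that satisfy both bounds. Their real parts satisfy them too, because $\theta^\circ_s$ is real. They are admissible because $\bar e_p=e_{1/p}$ and $\mathcal{D}$ is closed under inversion.
\end{proof}

Let $\theta$ be admissible, with $\epsilon=\sup_t\lvert\theta(t)\rvert$ small. In estimates involving $\epsilon$, the constants in $O(\cdot)$ may depend on $\mathcal{F}$. We have $W(1+it)=\sum_\nu W^{(\nu)}e^{i\nu t}$ with finitely many frequencies $\nu$, none of which is zero. The holomorphic function
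\begin{equation}\label{eq:A}
A(z)=\sum_\nu W^{(\nu)}\frac{e^{\nu z}}{2\sinh\nu}
\end{equation}
is $O(\epsilon)$ on the closed strip and satisfies $A+A^*=W$ on the boundary. Hence $W_0=A(s)+A(s)^*$ and $B=A+A(s)^*$. In particular $B(s)=W_0$, and $B+B^*=W+W_0$ on the boundary. Since $W$ is supported on a set of measure $s$,
\begin{equation}\label{eq:sizes}
\sup\norm{B}=O(\epsilon),\qquad W_0=O(s\epsilon),\qquad\int\norm{B}^2\ed\mu_s=O(s\epsilon^2).
\end{equation}
All of this remains true with $\sigma$ or $\sigma'$ in place of $\Omega$ in \eqref{eq:W}.

\subsection{The lower bound}\label{sec:lower}

Let $\theta$ be admissible and put $g(t)=\exp\theta(t)$. For a triple $x$, use Theorem~\ref{thm:strip}\ref{it:WM} to choose a \emph{factor} $F$, with $F^*F=I$ on $\partial_0$ and $F^*F=\sigma_{g(t)}$ at $1+it$. Define
\begin{equation}
\ell_\theta(x)=\log\norm[2\alpha]{\rho^{1/2}F(s)^{-1}}^2.
\end{equation}

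\begin{lemma}\label{lem:monotone}
Let $T$ be completely positive and trace-nonincreasing, with $T(\sigma_g)\le\sigma'_g$ for all $g$, where $\sigma$ may be singular. Let $F'$ be a factor for the target. Let $F$ be a bounded holomorphic matrix function, possibly rectangular, with $F^*F\le I$ on $\partial_0$ and $F^*F\le\sigma_{g(t)}$ at $1+it$. If $\rho=F(s)^*X^*XF(s)$, then $\norm[2\alpha]{T(\rho)^{1/2}F'(s)^{-1}}\le\norm[2\alpha]{X}$.
\end{lemma}
\begin{proof}
Write $T=\sum_jV_j(\cdot)V_j^*$, and let $S_z(X)$ be the column of blocks $XF(z)V_j^*F'(z)^{-1}$. Then
\begin{equation}
S_z(X)^*S_z(X)=({F'}^{-1})^*\,T(F^*X^*XF)\,{F'}^{-1}.
\end{equation}
On $\partial_0$ the trace of this operator is at most $\norm[2]{X}^2$. On $\partial_1$ the operator is at most $\norm[\infty]{X}^2({F'}^{-1})^*\sigma'_{g(t)}{F'}^{-1}=\norm[\infty]{X}^2I$. Apply Theorem~\ref{thm:strip}\ref{it:stein}.
\end{proof}

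A tensor product of factors is a factor. By equivariance, the second inequality in \eqref{eq:task} holds along the whole orbit. Applying the lemma to $T_n$ and letting $n\to\infty$, we get
\begin{equation}\label{eq:converse}
R(\kappa)\ge\ell_\theta(x')-\ell_\theta(x)-\kappa\ell_\theta(w).
\end{equation}

\begin{lemma}\label{lem:expansion}
For admissible $\theta$ with small $\epsilon$,
\begin{align}
\ell_\theta(x')-\ell_\theta(x)&=h(s)+s\langle m_s,\theta\rangle+O(s\epsilon^2),\label{eq:system}\\
\ell_\theta(w)&\le sQ(\theta)+O(s\epsilon^3).\label{eq:frame}
\end{align}
\end{lemma}
\begin{proof}
Put $\tilde F=F\sigma^{-z/2}$. The boundary function $E=\tilde F^*\tilde F$ equals $I$ on $\partial_0$ and $E^\sigma_{g(t),t}$ on $\partial_1$, and
\begin{equation}
\ell_\theta(x)=\Lambda_s(x)+\log\norm[2\alpha]{\tau_s^{1/2\alpha}\tilde F(s)^{-1}}^2.
\end{equation}
First take $W$ and $A$ as in \eqref{eq:W} and \eqref{eq:A}, with $\sigma$ in place of $\Omega$. The function $U=\tilde Fe^{-A}$ is unitary on $\partial_0$, and $U^*U=I+O(\epsilon^2)$ on $\partial_1$. By Theorem~\ref{thm:strip}\ref{it:sub}, both $U(s)$ and its inverse have operator norm at most $e^{O(s\epsilon^2)}$. We may therefore replace $\tilde F(s)^{-1}$ by $e^{-A(s)}$, with an error $O(s\epsilon^2)$. Moreover,
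\begin{equation}
e^{-A(s)}e^{-A(s)^*}=I-\int_0^1e^{-uA(s)}W_0e^{-uA(s)^*}\ed u=I-W_0+O(s\epsilon^2).
\end{equation}
By \eqref{eq:second} for the state $\tau_s$, we get $\ell_\theta(x)=\Lambda_s(x)-\Tr\tau_sW_0+O(s\epsilon^2)$. Subtracting this from the same formula for $x'$ proves \eqref{eq:system}.

For the frame, $\Lambda_s(w)=0$ and the tilted state is $\Omega$. Let $W$, $B$, $\tilde F$ and $E$ now refer to the frame. We apply Theorem~\ref{thm:strip}\ref{it:sub} to $\Omega^{1/2\alpha}(I+B-W_0)\tilde F^{-1}$, whose middle factor is $I$ at $s$. This gives
\begin{equation}\label{eq:framebound}
\ell_\theta(w)\le\int\log\norm[\alpha]{\Omega^{1/2\alpha}(I+H)\Omega^{1/2\alpha}}\ed\mu_s,
\end{equation}
where $I+H=(I+W-B^*)E^{-1}(I+W-B)$. On $\partial_0$ we have exactly $H=-W_0+B^*B$. On $\partial_1$ write $E=I+W+W_2$, with $W_2=O(\epsilon^2)$. Then $H=-W_0+B^*B-W_2+O(\epsilon^3)$. Since $\Tr\Omega E=1$ and $\Tr\Omega W=0$, we have $\Tr\Omega W_0=\Tr\Omega W_2=0$. By \eqref{eq:second} and $\log(1+u)\le u$, the integrand in \eqref{eq:framebound} is at most $\Tr\Omega B^*B+\Gamma_0$ plus an error. The error is $O(\epsilon\norm{B}^2+s\epsilon^3)$ on $\partial_0$ and $O(\epsilon^3)$ on $\partial_1$. By \eqref{eq:sizes}, its integral is $O(s\epsilon^3)$.
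\end{proof}

\begin{proposition}\label{prop:lower}
For every $\eta>0$ there is a $\kappa_0$ such that
\begin{equation}
R(\kappa)\ge h(s)+(1-\eta)\frac{s\,c(s)}{\kappa}\qquad\text{for all $\kappa\ge\kappa_0$ and $s\in[0,s_1]$.}
\end{equation}
\end{proposition}
\begin{proof}
For $s=0$ this follows from $R(\kappa)\ge R(\infty)$. For $s>0$ use \eqref{eq:converse} and Lemma~\ref{lem:expansion} with $\theta=\theta_s/\kappa$, where $\theta_s$ is as in Lemma~\ref{lem:paths}. As $\norm{m_s}$ is bounded, this gives
\begin{equation}
R(\kappa)\ge h(s)+\frac s\kappa\left(\langle m_s,\theta_s\rangle-Q(\theta_s)-\frac{C_\eta\norm{m_s}^2}{\kappa}\right).
\end{equation}
The first two terms in the parentheses add up to $c(s)-Q(\theta_s-\theta^\circ_s)\ge c(s)-C\eta^2\norm{m_s}^2$. Since $\eta$ is arbitrary, the claim follows from \eqref{eq:comparable}.
\end{proof}

\subsection{The upper bound}\label{sec:upper}

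Put $\lvert g\rvert=\norm[1]{\Omega_g-\Omega}$, and fix a smooth map $a:G\to\lie$ that inverts the exponential map near the identity $e$. The function $\lvert g\rvert$ vanishes only at $e$, and near $e$ it is comparable to $\lvert a(g)\rvert$. Hence on all of $G$
\begin{equation}\label{eq:taylor}
\lvert a(g)\rvert\le C\lvert g\rvert,\qquad\norm{E^\sigma_{g,t}-I-\dot E^\sigma_t(a(g))}\le C\lvert g\rvert^2,
\end{equation}
and similarly for any other fixed triple. For a weight $\gamma$ we write $\gamma_2=\int\lvert g\rvert^2\ed\gamma$.

\begin{lemma}\label{lem:crude}
There are constants $c_0,C_0>0$ such that every $\ell\in\mathcal{S}$, of any order $s\in[0,1]$, satisfies
\begin{equation}
\ell(w)\ge c_0s\gamma_2,\qquad\ell(x')-\ell(x)\le h(s)+C_0s\int\lvert g\rvert\ed\gamma.
\end{equation}
In particular $\ell(x')-\ell(x)-\kappa\ell(w)\le h(s)+sC_0^2/(4c_0\kappa)$.
\end{lemma}
\begin{proof}
An informationally complete measurement with nonzero effects takes $\Omega_g$ to a strictly positive distribution $p_g$. By Theorem~\ref{thm:BV} and the inequalities of Jensen and Pinsker,
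\begin{equation}
\ell(w)\ge\Lambda_s\left(p_e,\exp\int\log p_g\ed\gamma\right)\ge s\int D(p_e\|p_g)\ed\gamma\ge c_0s\gamma_2.
\end{equation}
The second bound follows from \eqref{eq:scaling}, because $e^{-C\lvert g\rvert}\sigma\le\sigma_g\le e^{C\lvert g\rvert}\sigma$, and likewise for $\sigma'$. For the last one, maximize $C_0\lvert g\rvert-c_0\kappa\lvert g\rvert^2$.
\end{proof}

The next lemma bounds every element of $\mathcal{S}$ from both sides, using only its order and its weight.

\begin{lemma}\label{lem:sandwich}
Let $\ell\in\mathcal{S}$ have order $s\in(0,1)$, and let $\varphi\in C(G)$. Let $x$ be any triple, with tilted state $\tau$ and $E_{g,t}=E^\sigma_{g,t}$. Then
\begin{multline}\label{eq:above}
\ell(x)\le\Lambda_s(x)+s\int\varphi\ed\gamma\\
+s\int\max_g\Bigl[\log\norm[\alpha]{\tau^{1/2\alpha}E_{g,t}^{-1}\tau^{1/2\alpha}}-\varphi(g)\Bigr]\ed P_s(t).
\end{multline}
If $\norm[2/s]{Y}=1$ and $\phi$ is a bounded holomorphic matrix function, continuous on the closed strip, then
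\begin{multline}\label{eq:below}
\ell(x)\ge\Lambda_s(x)-s\int\varphi\ed\gamma+\log\bigl\lvert\Tr\phi(s)^*\tau^{1/2\alpha}Y\bigr\rvert^2-\int_{\partial_0}\log\Tr\phi\phi^*\ed\mu_s\\
-s\int\max_g\bigl[\log\Tr\phi(1+it)\phi(1+it)^*E_{g,t}-\varphi(g)\bigr]\ed P_s(t).
\end{multline}
\end{lemma}
\begin{proof}
Every continuous positive definite family $(X_g)$ satisfies $X_g^{\otimes n}\le e^{o(n)}\int X_{g'}^{\otimes n}\ed g'$ uniformly in $g$. To see this, restrict the integral to a small neighbourhood of $g$ and use uniform continuity. Define
\begin{equation}
\underline\sigma_n=\left(\int(e^{-\varphi(g)}\sigma_g^{-1})^{\otimes n}\ed g\right)^{-1},\qquad
\overline\sigma_n=\int(e^{-\varphi(g)}\sigma_g)^{\otimes n}\ed g.
\end{equation}
Comparison with these constant families, using Theorem~\ref{thm:BV} and \eqref{eq:scaling}, gives
\begin{align}
n\ell(x)&\le\Lambda_s(\rho^{\otimes n},\underline\sigma_n)+ns\int\varphi\ed\gamma+o(n),\\
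n\ell(x)&\ge\Lambda_s(\rho^{\otimes n},\overline\sigma_n)-ns\int\varphi\ed\gamma-o(n).
\end{align}
Note also that $\sigma^{s/2}\tau^{1/\alpha}\sigma^{s/2}=e^{-\Lambda_s(x)}\rho$.

For \eqref{eq:above}, apply Theorem~\ref{thm:strip}\ref{it:sub} to $\underline\sigma_n^{-z/2}(\sigma^{z/2}\tau^{1/2\alpha})^{\otimes n}$ with the norm $\norm[2\alpha]{\cdot}$. The squared norm at $s$ is $\exp(\Lambda_s(\rho^{\otimes n},\underline\sigma_n)-n\Lambda_s(x))$, and on $\partial_0$ it is $1$. At $1-it$ it equals
\begin{equation}
\norm[\alpha]{\int\bigl(e^{-\varphi(g)}\tau^{1/2\alpha}E_{g,t}^{-1}\tau^{1/2\alpha}\bigr)^{\otimes n}\ed g},
\end{equation}
which is at most the largest norm of the integrand. Divide the resulting inequality by $n$ and let $n\to\infty$.

For \eqref{eq:below}, put $\Phi(z)=\overline\sigma_n^{z/2}(\sigma^{-z/2}\phi(z))^{\otimes n}$. H\"older's inequality with $\frac12+\frac1{2\alpha}+\frac s2=1$ gives
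\begin{equation}
\begin{split}
\bigl\lvert\Tr\phi(s)^*\tau^{1/2\alpha}Y\bigr\rvert^{2n}
&=\bigl\lvert\Tr\Phi(s)^*\,\overline\sigma_n^{-s/2}(\sigma^{s/2}\tau^{1/2\alpha})^{\otimes n}\,Y^{\otimes n}\bigr\rvert^2\\
&\le\norm[2]{\Phi(s)}^2\exp\bigl(\Lambda_s(\rho^{\otimes n},\overline\sigma_n)-n\Lambda_s(x)\bigr).
\end{split}
\end{equation}
We have $\norm[2]{\Phi}^2=(\Tr\phi\phi^*)^n$ on $\partial_0$, and $\norm[2]{\Phi}^2=\int(e^{-\varphi(g)}\Tr\phi\phi^*E_{g,t})^n\ed g$ at $1+it$. Another application of Theorem~\ref{thm:strip}\ref{it:sub} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
For every $\eta>0$ there is a $\kappa_0$ such that for all $\kappa\ge\kappa_0$ and all $\ell\in\mathcal{S}$ of order $s\in[0,s_1]$,
\begin{equation}
\ell(x')-\ell(x)-\kappa\ell(w)\le h(s)+(1+\eta)\frac{s\,c(s)}{\kappa}.
\end{equation}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:crude} covers $s=0$. Let $s>0$ and $\eta<\frac12$.

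We first move the target to the side of the source. With transposition and complex conjugation taken in a fixed basis, define the triple $x^\vee=(\overline{\pi'},\rho^\vee,\sigma^\vee)$ by
\begin{equation}
\sigma^\vee=({\sigma'}^{-1})^{\mathsf T},\qquad\rho^\vee=(\sigma^\vee)^{s/2}\bigl((\tau'_s)^{\mathsf T}\bigr)^{1/\alpha}(\sigma^\vee)^{s/2}.
\end{equation}
Then $\Lambda_s(x^\vee)=0$, the tilted state is $(\tau'_s)^{\mathsf T}$, and $E^{\sigma^\vee}_{g,t}$ is the inverse transpose of $E^{\sigma'}_{g,t}$. In particular $\dot E^{\sigma^\vee}_t=-(\dot E^{\sigma'}_t)^{\mathsf T}$. For the triple $x'\otimes x^\vee$, the logarithm in \eqref{eq:above} therefore has no term of first order in $g$, and it is at most $C_1\lvert g\rvert^2$ for a constant $C_1$. Taking this bound as $\varphi$, we get
\begin{equation}\label{eq:dual}
\ell(x')+\ell(x^\vee)\le\Lambda_s(x')+C_1s\gamma_2.
\end{equation}
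The triple $x\otimes x^\vee$ has tilted state $\tilde\tau=\tau_s\otimes(\tau'_s)^{\mathsf T}$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:linear}
\log\Tr\tilde\tau(E^\sigma_{g,t}\otimes E^{\sigma^\vee}_{g,t})\le m_s(t)\cdot a(g)+C\lvert g\rvert^2.
\end{equation}

Next we use $N=\lfloor(1-\eta)\kappa\rfloor$ frames to cancel the linear term in \eqref{eq:linear}. Take $\theta=\theta_s/N$ with $\theta_s$ from Lemma~\ref{lem:paths}, so that $\epsilon\le C_\eta\norm{m_s}/N$. Let $W_0$, $B$ and $\Gamma_0$ be as in \eqref{eq:W} and \eqref{eq:Q}, and put
\begin{equation}
X=\Omega^{1/2\alpha}(I-W_0)\Omega^{1/2\alpha},\qquad Y_0=\left(\frac{X^\alpha}{\Tr X^\alpha}\right)^{s/2},\qquad\chi=\Omega^{1/2\alpha}Y_0.
\end{equation}
We apply \eqref{eq:below} to $x\otimes x^\vee\otimes w^{\otimes N}$ with
\begin{equation}
\phi=\tilde\tau^{1/2}\otimes\bigl((I-B)\chi\bigr)^{\otimes N},\qquad Y=\tilde\tau^{s/2}\otimes Y_0^{\otimes N},\qquad\varphi(g)=\tfrac12c_0\eta\kappa\lvert g\rvert^2.
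\end{equation}
By \eqref{eq:first}, \eqref{eq:second}, \eqref{eq:sizes} and $\Tr\Omega W_0=0$,
\begin{align}
\chi\chi^*&=\Omega-\Gamma(W_0)+O(s\epsilon^2),\\
\Tr\chi\chi^*(I-W_0)&=(\Tr X^\alpha)^{1/\alpha}=1+\Gamma_0+O(s\epsilon^3).
\end{align}
Since $B(s)=W_0$, the third term on the right of \eqref{eq:below} is $N(2\Gamma_0+O(s\epsilon^3))$.

Write $\Xi=(I-B)\chi\chi^*(I-B)^*$. Each frame contributes $\log\Tr\Xi E$ to the last two integrands of \eqref{eq:below}, where $E=I$ on $\partial_0$ and $E=E^\Omega_{g,t}$ on $\partial_1$. We use the bound
\begin{equation}
\log\Tr\Xi E\le(\Tr\Xi-1)+\Tr\Xi(E-I).
\end{equation}
The first summand does not depend on $g$, and
\begin{equation}
\begin{split}
\int(\Tr\Xi-1)\ed\mu_s&=\Tr\chi\chi^*(I-2W_0)-1+\int\Tr\chi\chi^*B^*B\ed\mu_s\\
&=3\Gamma_0+\int\Tr\Omega B^*B\ed\mu_s+O(s\epsilon^3).
\end{split}
\end{equation}
Together with the third term of \eqref{eq:below}, these summands contribute
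\begin{equation}
-N\bigl(sQ(\theta)+O(s\epsilon^3)\bigr)\ge-\frac{sQ(\theta_s)}{N}-\frac{C_\eta s\norm{m_s}^2}{N^2}.
\end{equation}
For the second summand, note that $\Xi=\Omega-(B\Omega+\Omega B^*+\Gamma(W_0))+O(\epsilon^2)$ and $\Tr\Omega(E-I)=0$. By \eqref{eq:gradient} and \eqref{eq:taylor}, on $\partial_1$ we have
\begin{equation}
\Tr\Xi(E-I)=-\nabla Q(\theta)(t)\cdot a(g)+O(\epsilon\lvert g\rvert^2+\epsilon^2\lvert g\rvert).
\end{equation}
Let $\zeta=m_s-\nabla Q(\theta_s)=\nabla Q(\theta^\circ_s-\theta_s)$, so that $\norm{\zeta}\le C\eta\norm{m_s}$. By \eqref{eq:linear}, what remains under the maximum in \eqref{eq:below} is at most
\begin{equation}
\left(C\lvert\zeta(t)\rvert+\frac{C_\eta\norm{m_s}^2}{N}\right)\lvert g\rvert-\left(\tfrac12c_0\eta\kappa-C_\eta\right)\lvert g\rvert^2.
\end{equation}
Maximize over $\lvert g\rvert$ and integrate with respect to $P_s$. For large $\kappa$ the result is at most $C\eta\norm{m_s}^2/\kappa$. We also have $Q(\theta_s)\le c(s)+C\eta\norm{m_s}^2$. Using \eqref{eq:comparable}, we conclude that for large $\kappa$
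\begin{equation}
\ell(x)+\ell(x^\vee)+N\ell(w)\ge\Lambda_s(x)-\tfrac12c_0\eta\kappa s\gamma_2-(1+C\eta)\frac{s\,c(s)}{\kappa}.
\end{equation}

By Lemma~\ref{lem:crude}, the unused frames satisfy $(\kappa-N)\ell(w)\ge c_0\eta\kappa s\gamma_2$. Subtract the last two inequalities from \eqref{eq:dual}. The coefficient of $s\gamma_2$ becomes $C_1-\frac12c_0\eta\kappa$, which is negative for large $\kappa$. This proves the claim with $C\eta$ in place of $\eta$, which suffices because $C$ does not depend on $\eta$.
\end{proof}

\subsection{The exponent for a large supply of frames}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $G$ be a compact Lie group, let $x$ and $x'$ be triples, and let $\Omega$ be a positive definite state with trivial stabilizer. Then $0\le R(\kappa)-R(\infty)=O(1/\kappa)$. If $G$ is finite, then $R(\kappa)=R(\infty)$ for all large $\kappa$. For any $G$, if $h(1)<R(\infty)$, then the following hold.
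\begin{enumerate}
\item\label{it:twosided} For every $\eta\in(0,1)$ and all sufficiently large $\kappa$,
\[
\sup_{0\le s<1}\left[h(s)+(1-\eta)\frac{s\,c(s)}{\kappa}\right]\le R(\kappa)\le\sup_{0\le s<1}\left[h(s)+(1+\eta)\frac{s\,c(s)}{\kappa}\right].
\]
\item\label{it:limit} $\lim_{\kappa\to\infty}\kappa(R(\kappa)-R(\infty))=\max\{s\,c(s):h(s)=R(\infty)\}$.
\item\label{it:finite} $R(\kappa)=R(\infty)$ for some finite $\kappa$ iff there is a constant $C$ such that $s\,c(s)\le C(R(\infty)-h(s))$ for all $s\in[0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first two claims follow from \eqref{eq:Rsup} and Lemma~\ref{lem:crude}, since on a finite group $\lvert g\rvert\le C\lvert g\rvert^2$.

If $h(1)<R(\infty)$, choose $s_1<1$ with $\max_{[s_1,1]}h<R(\infty)$. By Lemma~\ref{lem:crude} and the boundedness of $c$, for large $\kappa$ the terms with $s\ge s_1$ are smaller than $R(\infty)$, both in \eqref{eq:Rsup} and in the two suprema. Now \ref{it:twosided} follows from Propositions~\ref{prop:lower} and~\ref{prop:upper}.

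The functions $h$ and $c$ are continuous on $[0,s_1]$, so the maximizers in \ref{it:twosided} can accumulate only at maximizers of $h$. This gives \ref{it:limit}. Part \ref{it:finite} follows from \ref{it:twosided} with $\eta=\frac12$, because $R(\kappa)$ is nonincreasing.
\end{proof}

Our argument leaves the following questions open:
\begin{itemize}
\item What is the coefficient of $1/\kappa$ when $h(1)=R(\infty)$? The expansion \eqref{eq:second} is not uniform as $\alpha\to\infty$.
\item What is the coefficient for a singular frame? In Section~\ref{sec:rank} we obtain only the order of the loss.
\end{itemize}

\section{Applications}\label{sec:applications}

\subsection{Error exponents of invariant tests}\label{sec:testing}

Let $\rho\ne\sigma$ be positive definite states, and let the target be the one-dimensional triple $x'=(1,1,e^{-r})$. The maps in \eqref{eq:task} are then invariant tests. The exponent $R(\kappa)$ becomes the strong converse exponent $R^*(r,\kappa)$ of \cite[Section 4.1.3]{BV21}, and $h(s)=sr-\Lambda(s)$ with $\Lambda(s)=\Lambda_s(\rho,\sigma)$. The function $\Lambda$ is smooth on $[0,1)$, with $\Lambda(0)=0$ and $\Lambda'(0)=D(\rho\|\sigma)$.

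\begin{lemma}\label{lem:convex}
$\Lambda''>0$ on $[0,1)$.
\end{lemma}
\begin{proof}
Fix $s$, and let $\xi$ be the state proportional to $(\rho^{1/2}\sigma^{-s}\rho^{1/2})^\alpha$. By H\"older's inequality, $\Lambda(u)\ge\log\Tr\xi^u\rho^{1/2}\sigma^{-u}\rho^{1/2}$ for $u\in[0,1)$, with equality at $u=s$. The first derivatives also agree at $s$; for $s=0$ both are $D(\rho\|\sigma)$. The right hand side is a cumulant generating function. Its second derivative is positive unless $\sigma^{-1}\rho^{1/2}\xi$ is a multiple of $\rho^{1/2}$. In that case $\xi=\rho^{-1/2}\sigma\rho^{1/2}$. This operator is self-adjoint only if $\rho$ and $\sigma$ commute, and then $\xi=\sigma$ forces $\rho=\sigma$.
\end{proof}

\begin{corollary}\label{cor:sc}
Let $D(\rho\|\sigma)<r<\lim_{s\to1}\Lambda'(s)$, and let $s\in(0,1)$ be the solution of $\Lambda'(s)=r$. Then
\begin{equation}
R^*(r,\kappa)=R^*(r,\infty)+\frac{s\,c(s)}{\kappa}+o(1/\kappa).
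\end{equation}
A finite $\kappa$ achieves $R^*(r,\infty)$ iff $\Tr\tau_s\sigma^{it}\,\mathrm{d}\pi(a)\,\sigma^{-it}$ is independent of $t$ for every $a\in\lie$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:convex}, $s$ is the only maximizer of $h$, and $h''(s)<0$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:zero}.
\end{proof}

The Stein exponent $r^*(\kappa)$ is the supremum of the rates $r$ for which invariant tests on $n$ samples and $\kappa n$ frames have vanishing type I error and, for large $n$, type II error at most $e^{-nr}$. To compute it we need to amplify a subexponential acceptance probability. A closely related strong converse for composite hypotheses is proved in \cite{FCCGH26}. We include a proof of the form that we use.

\begin{lemma}\label{lem:amplify}
$r^*(\kappa)=\sup\{r:R^*(r,\kappa)=0\}$.
\end{lemma}
\begin{proof}
The inequality $\le$ is clear. For the other direction, absorb the $\kappa$ frames into $\pi$, $\rho$ and $\sigma$. Let $0\le T_n\le I$ be invariant operators with $p_n=\Tr\rho^{\otimes n}T_n=e^{-o(n)}$ and $\Tr\sigma^{\otimes n}T_n\le e^{-nr}$.

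Put $\Delta_z(X)=zX+(1-z)\Tr(\rho X)I$. For $\lvert z\rvert=1$ this map is a contraction for the Hilbert space norm $\norm[2]{X\rho^{1/2}}$. For each of the Hilbert space norms $\|\sigma_g^{1/2}X\|_2$, its norm is at most $e^{C\lvert1-z\rvert}$. Both bounds tensorize. In this proof $C$ may depend on $\kappa$.

Given $\eta>0$, let $\mathcal{I}$ be the arc $\lvert1-z\rvert<\eta$ of the unit circle. Choose a polynomial $u$ with $u(0)=0$, $\re u\le\eta$ on $\mathcal{I}$, and $\re u<0$ on the rest of the circle. For example, $\re u$ can be a small multiple of $k-1$, where $k$ is a Fej\'er kernel of high degree. Define
\begin{equation}
X_n=\frac1{p_n}\int_{\mathcal{I}}e^{nu(z)}\Delta_z^{\otimes n}(T_n)\frac{\ed z}{2\pi iz}.
\end{equation}
The same expression over the whole circle equals $I$. Hence $\norm[2]{(I-X_n)(\rho^{1/2})^{\otimes n}}\to0$. Also, $\Tr\sigma_g^{\otimes n}X_nX_n^*\le e^{-n(r-C\eta)}$ for all $g$ and large $n$.

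Let $V_n$ be the average of $X_nX_n^*$ over $G$. The matrix coefficients of $\pi^{\otimes n}$ span a translation invariant space whose dimension $d_n$ is polynomially bounded. Every $f$ in this space satisfies $\lvert f(e)\rvert^2\le d_n\int\lvert f\rvert^2\ed g$, and therefore $X_nX_n^*\le d_nV_n$. Let $T'_n$ be the spectral projection of $V_n$ for the interval $[e^{-n\eta},\infty)$. It is invariant, and $\Tr\sigma^{\otimes n}T'_n\le e^{-n(r-C\eta-\eta)}$. Moreover, $\norm[\infty]{(I-T'_n)X_n}^2\le d_ne^{-n\eta}\to0$, so $\norm[2]{(I-T'_n)(\rho^{1/2})^{\otimes n}}\to0$. Let $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:stein}
Let $\rho\ne\sigma$ and $\Omega$ be positive definite states, where $\Omega$ has trivial stabilizer in the compact Lie group $G$. Then
\begin{equation}
r^*(\kappa)=D(\rho\|\sigma)-\frac1{2\kappa}\int_0^1J_\lambda^{-1}\bigl(\Tr\rho L^\sigma_\lambda(\cdot)\bigr)\ed\lambda+o(1/\kappa).
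\end{equation}
The following are equivalent:
\begin{enumerate}
\item $r^*(\kappa)=D(\rho\|\sigma)$ for some finite $\kappa$;
\item the integral vanishes;
\item $\Tr\rho\sigma^{it}\,\mathrm{d}\pi(a)\,\sigma^{-it}$ is independent of $t$ for every $a\in\lie$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $D=D(\rho\|\sigma)$ and take $s_1=\frac12$. The coefficient of $-1/\kappa$ in the statement is $c(0)$. Rescaling $\sigma'$ changes neither $\tau'_s$ nor $E^{\sigma'}_{g,t}$, so the constants in Lemma~\ref{lem:crude} and in Propositions~\ref{prop:lower} and~\ref{prop:upper} do not depend on $r$. Fix $\eta\in(0,1)$ and let $\kappa$ be large.

If $R^*(r,\kappa)=0$, divide the inequality of Proposition~\ref{prop:lower} by $s$ and let $s\to0$. This gives $r\le D-(1-\eta)c(0)/\kappa$.

Conversely, Lemma~\ref{lem:convex} gives a $c_1>0$ with $\Lambda(s)\ge sD+c_1s^2$ on $[0,1]$. For $r\le D$, Lemma~\ref{lem:crude} then shows that the terms of \eqref{eq:Rsup} with $s\ge\frac12$ are negative. By Proposition~\ref{prop:upper}, the other terms are nonpositive if
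\begin{equation}
r\le D+\min_{0\le s\le1/2}\left[c_1s-(1+\eta)\frac{c(s)}{\kappa}\right].
\end{equation}
By the continuity of $c$, the right hand side is $D-(1+\eta)c(0)/\kappa+o(1/\kappa)$. Lemma~\ref{lem:amplify} now gives the expansion, and with it the implication from (i) to (ii). If $c(0)=0$, then $c(s)=O(s^2)$ by Proposition~\ref{prop:zero}, so the right hand side equals $D$ for large $\kappa$. The same proposition shows that (ii) and (iii) are equivalent.
\end{proof}

\subsection{Frames of arbitrary rank}\label{sec:rank}

The definition of $R(\kappa)$ through \eqref{eq:task} also makes sense for singular $\Omega$. Independent copies of a pure frame do not improve the order of the loss.

\begin{proposition}
Let $x,x'$ be triples such that $h$ attains its maximum at some $s\in(0,1)$ with $m_s\ne0$. Then for every state $\Omega$ on a finite dimensional representation space,
\begin{equation}
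\liminf_{\kappa\to\infty}\kappa\bigl(R(\kappa)-R(\infty)\bigr)>0.
\end{equation}
If in addition $\Omega$ has trivial stabilizer, then $R(\kappa)-R(\infty)=\Theta(1/\kappa)$.
\end{proposition}
\begin{proof}
Mixing $\Omega$ with the maximally mixed state is an equivariant operation that preserves the stabilizer. So the upper bound follows from Theorem~\ref{thm:main}. For the lower bound we may assume that $\Omega=\psi\psi^*$ is pure, by letting $G$ act trivially on a purifying system. Here $\mathcal{D}$ refers only to $\sigma$ and $\sigma'$.

By density there is an admissible $\theta$ with $\langle m_s,\theta\rangle>0$. Let $\vartheta$ be the entire function with $\vartheta(1+it)=\theta(t)$. We may assume that $\vartheta(s)=0$. Indeed, we can multiply $\vartheta$ by $1-\cosh(k(z-1))/\cosh(k(s-1))$. This function is real on $\partial_1$ and tends to $1$ uniformly there as $k\to\infty$, and for large $k$ the product is still admissible.

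Put $H(a)=\mathrm{d}\piref(a)-(\psi^*\mathrm{d}\piref(a)\psi)I$. Since $\psi^*H(a)\psi=0$, there is a constant $C$ such that for small $\epsilon>0$ the row vector
\begin{equation}
F(z)=e^{-C\epsilon^2}\psi^*\exp\bigl(-\epsilon H(\vartheta(z))\bigr)
\end{equation}
has norm at most $1$ on the closed strip. At $1+it$ we have $F^*F=e^{-2C\epsilon^2}\Omega_{\exp\epsilon\theta(t)}$, and $F(s)^*F(s)=e^{-2C\epsilon^2}\Omega$. By Lemma~\ref{lem:monotone}, \eqref{eq:converse} holds for the path $\epsilon\theta$, with $2C\epsilon^2$ in place of the value on $w$. Now \eqref{eq:system} gives
\begin{equation}
R(\kappa)\ge R(\infty)+s\epsilon\langle m_s,\theta\rangle-O(\kappa\epsilon^2).
\end{equation}
Take $\epsilon$ to be a small multiple of $1/\kappa$.
\end{proof}

\subsection{A loss that geometric means do not detect}\label{sec:example}

Let $G=U(1)$ act on a qubit by $\pi(\phi)=\piref(\phi)=\operatorname{diag}(1,e^{i\phi})$. With the Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$ and $0<u,v<1$, take
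\begin{equation}
\rho=\tfrac12(I+v\mathsf Z),\qquad\sigma=\Omega=\tfrac12(I+u\mathsf X).
\end{equation}
Then $\dot\sigma=\frac u2\mathsf Y$. Writing $y=2\lambda-1$, we find
\begin{equation}
L^\sigma_\lambda=\frac{u(\mathsf Y-iuy\mathsf Z)}{1-u^2y^2},\qquad J_\lambda=\frac{u^2}{1-u^2y^2},\qquad\Tr\rho L^\sigma_\lambda=\frac{-iu^2vy}{1-u^2y^2}.
\end{equation}
Theorem~\ref{thm:stein} gives
\begin{equation}
r^*(\kappa)=D(\rho\|\sigma)-\frac{v^2}{2\kappa}\left(\frac{\operatorname{artanh}u}{u}-1\right)+o(1/\kappa).
\end{equation}
The operator $\sigma^{-s/2}\mathsf Z\sigma^{-s/2}$ is a positive multiple of $\mathsf Z$, so every $\tau_s$ has a nonzero $\mathsf Z$ component. The modular flow rotates this component about the $\mathsf X$ axis. By Proposition~\ref{prop:zero}, $c(s)>0$ for all $s\in[0,1)$. The strong converse exponent therefore also has a loss of order $1/\kappa$ throughout the range of Corollary~\ref{cor:sc}.

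The monotones constructed in \cite[Section 3.3]{BV21} are, up to left translation, the elements $\ell=\Lambda_s(\rho,M((\sigma_g)))$ of $\mathcal{S}$, where $s\in[0,1]$ and $M$ is any geometric mean satisfying the axioms given there. It is observed there that such a mean satisfies $T(M((\sigma_g)))\le M((T(\sigma_g)))$ for every channel $T$, and that on commuting families it is the geometric mean with some weight $\gamma$. Applying this to projective measurements and using the scalar arithmetic-geometric mean inequality, we get $M((\sigma_g))\le\int\sigma_g\ed\gamma$.

In our example $\sigma_\phi=\frac12(I+u\cos\phi\,\mathsf X+u\sin\phi\,\mathsf Y)$. The function $A\mapsto e^{\Lambda_s(\rho,A)}=\norm[\alpha]{\rho^{1/2}A^{-s}\rho^{1/2}}$ is decreasing, convex and invariant under complex conjugation. Hence removing the $\mathsf Y$ component of $A$ does not increase it, and
\begin{equation}
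\ell(x)\ge\Lambda_s\left(\rho,\tfrac12I+\tfrac u2\mathsf X\int\cos\phi\ed\gamma\right)\ge\Lambda_s(\rho,\sigma)-Cs\gamma_2.
\end{equation}
The last step holds because the second argument is at most $(1+C\gamma_2)\sigma$. By Lemma~\ref{lem:crude}, for $\kappa\ge C/c_0$ all these monotones satisfy $\ell(x)+\kappa\ell(w)\ge\Lambda_s(\rho,\sigma)$. Beyond a finite $\kappa$ they therefore give only the unrestricted bounds, although the Stein exponent and the strong converse exponents in the range of Corollary~\ref{cor:sc} never reach those bounds. In particular, these monotones do not characterize asymptotic equivariant relative submajorization, even for $U(1)$ and one-dimensional targets.

\end{document}
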